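\documentclass[letterpaper,11pt]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hOmega}{\widehat{\Omega}}
\newcommand{\Norm}[2]{\lVert #1\rVert_{#2}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[LRNRs of Waves in Variable Media]{Low Rank Neural Representations of Waves in Variable Media at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

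\begin{abstract}
Cho, Lee, Park, Rim and Welper showed that solutions of the constant-speed wave equation in $d$ dimensions with Barron initial data have low rank neural representations (LRNRs) with $d+3$ coefficients and energy error $O(M^{-1/2-1/(2d)})$ in the width $M$. We obtain the same rate for wave equations with arbitrary smooth coefficients, on any finite time interval and with no assumption on caustics. The number of coefficients is at most sixteen in every dimension, and only one of them varies in time. If the sparse matrices admitted in the definition of a LRNR are excluded, every smaller exponent is attained at depth six, with a number of coefficients independent of the medium. We also prove lower bounds that hold at every depth. For generic data no finite number of coefficients gives a larger exponent, and without sparse matrices the count $d+3$ fails in variable media when $d\ge3$.
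\end{abstract}

\maketitle

\section{Introduction}

A wave front in a heterogeneous medium does not keep its shape. Its rays bend, and neighboring rays may cross, so that an initially flat front folds and forms caustics. Such behavior is typical in acoustics and seismology. A representation of waves that is meant to serve as a reduced model should therefore remain efficient when the wave speed varies.

This paper studies the question for the low rank neural representation (LRNR) \cite{CLRP,RW,CLPRW}. A LRNR is a family of neural networks whose weights and biases are linear combinations of a few fixed matrices and vectors. Accuracy is controlled by the width $M$. The number of coefficients in the linear combinations stays fixed and plays the role of a dimension.

\vskip8pt
\textbf{The coefficient count at constant speed.}
Cho, Lee, Park, Rim and Welper \cite{CLPRW} defined the \emph{coefficient count} $\cC(\cM;\alpha)$ as the least number of coefficients with which LRNRs approximate a set of functions $\cM$ at the rate $M^{-\alpha}$. Let $\cM=\{u(\cdot,t)\mid t\in[0,T]\}$, where $u$ solves the constant-speed wave equation with Barron initial data. They proved \cite[Thm.~3.2]{CLPRW} that, in the $H^1$ norm,
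\begin{equation}\label{eq:known}
\cC(\cM;\alpha_*)\le d+3,\qquad \alpha_*:=\frac12+\frac1{2d}.
\end{equation}
Their proof uses that each neuron of the initial data evolves into two translated neurons. This is special to constant coefficients. Dhar, Rim and Yuan \cite{DRY} have since obtained the count $d+4$ for sums of fixed profiles whose positions, sizes and heights are affine in time. For a front that winds into a spiral, they report a construction whose rank grows with the accuracy.

\vskip8pt
\textbf{Variable media.}
Our main result, Thm.~\ref{thm:wave}, removes the assumption of constant speed at no cost in the rate. For smooth coefficients, which may be anisotropic and time dependent, and for every $d$ and $T$,
\[
\cC(\cM;\alpha_*)\le16 .
\]
The data and the error norm are those of \eqref{eq:known}. As there, time enters linearly through a single bias coefficient. To our knowledge, no finite count at the rate $\alpha_*$ was known for general smooth media in dimensions $d\ge2$.

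The definition in \cite{CLPRW} lets the fixed matrices be either of rank one or sparse, and it is the sparse ones that make our count independent of $d$. Write $\cC_1$ for the count when only rank-one matrices are admitted, as in the proof of \eqref{eq:known}. We show that $\cC_1(\cM;\alpha)$ is bounded in terms of $d$ and $\alpha$ alone for every $\alpha<\alpha_*$.

\vskip8pt
\textbf{Lower bounds.}
Lower bounds, particularly beyond depth two, are left open in \cite{CLPRW}. Thm.~\ref{thm:rate} shows that for generic Barron data $\cC(\cM;\alpha)=\infty$ whenever $\alpha>\alpha_*$. In every smooth medium, therefore, $\alpha_*$ is the exact threshold for a finite count. Thm.~\ref{thm:count} gives $\cC_1\ge d+2$ for nondegenerate solutions, so the rank-one construction behind \eqref{eq:known} is optimal up to one coefficient. For $d\ge3$ it also gives nearly homogeneous media with $\cC_1(\cM;\alpha_*)\ge d+4$.

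\vskip8pt
\textbf{Other related works.}
Neural approximation of transport along smooth variable fields was studied in \cite{LP}, and of high-frequency scattering in \cite{HS}. The architecture in \cite{MSLHD} is motivated by a ray representation of waves before caustics form. Curvelets represent the wave propagator sparsely in smooth media \cite{CD}, with a number of coefficients that grows with the accuracy.

Several known ideas enter our proofs. Stratified sampling of Barron functions is due to Makovoz \cite{Mak}; see also \cite{SX}. Interpolation on shifted sublattices follows Yarotsky \cite{Yar}. The separation of near and far terms is modeled on fast summation \cite{GR} and semialgebraic range searching \cite{AM}. Replacing smooth maps by Taylor polynomials in order to use semialgebraic geometry is Yomdin's method \cite{Yom}, and Lemma~\ref{lem:int} is an approximate analogue of the stability of constructible functions under integration \cite{CM}. Thm.~\ref{thm:rate} adapts the VC-dimension argument of \cite{Sie,MSX}.

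\section{Low Rank Neural Representation}

We recall the architecture and collect the network constructions needed later. The activation is the ReLU $\sigma=(\cdot)_+$.

\subsection{The architecture}

\begin{defi}[LRNR, after {\cite[Def.~2.1]{CLPRW}}]\label{def:lrnr}
A LRNR of depth $L$, width $M$ and rank $\br=(r^\ell_1,r^\ell_2)_{\ell=1}^L$ is a family of networks
\[
y^0=x,\quad y^\ell=\sigma(W^\ell y^{\ell-1}+b^\ell)\ \ (1\le\ell<L),\quad h(x;\bs)=W^Ly^{L-1}+b^L,
\]
with at most $M$ neurons in each layer, in which
\[
W^\ell=\sum_{i=1}^{r_1^\ell}s^\ell_{1,i}W_i^\ell,\qquad b^\ell=\sum_{i=1}^{r_2^\ell}s^\ell_{2,i}b_i^\ell .
\]
The vectors $b_i^\ell$ and matrices $W_i^\ell$ are fixed, and each $W_i^\ell$ has rank one or is sparse. The $\Norm{\br}{1}$ entries of $\bs=(s^\ell_{p,i})$ are the coefficients. In a \emph{rank-one LRNR} all $W_i^\ell$ have rank one.
\end{defi}

Sparsity is not quantified in \cite{CLPRW}. We take it to mean at most $M$ nonzero entries. A stricter convention is discussed after Thm.~\ref{thm:wave}.

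\subsection{Blocks}

A \emph{block} is a map $v\mapsto A\sigma(Bv+b)$. Its \emph{size} is the total number of inputs, outputs, neurons and nonzero entries of $A$ and $B$. Blocks acting in parallel form a block. The identity $v=\sigma(v)-\sigma(-v)$ is a block, and we use it without comment to carry values forward. A continuous piecewise linear function of one variable with $N$ pieces is a block of size $O(N)$.

\begin{lem}\label{lem:blocks}
Let $f(x,t)$ be a composition of $p$ blocks of size at most $N$. Then $f(\cdot,t)=h(\cdot\,;\bs(t))$, where one coefficient equals $t$, the others equal $1$, and $h$ is either of the following:
\begin{enumerate}[label=(\alph*)]
\item a LRNR of depth $2p$ and width $O(N)$ with $2p+2$ coefficients;
\item a rank-one LRNR of depth $p+1$ and width $N$ with at most $(p+1)(q+1)$ coefficients, where $q$ bounds the input and output dimensions of the blocks.
\end{enumerate}
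\end{lem}

\begin{proof}
In both cases the input $t$ becomes a second bias vector in the first layer. For (a), use one layer for each $B$ and one for each $A$, storing intermediate outputs $v$ as $\sigma(\pm v)$. Carry a neuron with constant value $1$, so that no later layer needs a bias. Each weight is then a single matrix with $O(N)$ nonzero entries. For (b), multiply each $A$ into the next $B$. All weights then have rank at most $q$.
\end{proof}

\subsection{Exact evaluation on a lattice}

A \emph{signed polynomial of degree $k$} is a function $R\sgn P$, where $R$ and $P$ are real polynomials of degree at most $k$ and $\sgn0=0$. A \emph{$k$-cell} is a Boolean combination of at most $k$ sets $\{P>0\}$ with $\deg P\le k$. We have
\begin{equation}\label{eq:sgn}
1_{\{P>0\}}=\tfrac12(\sgn P+\sgn P^2),\qquad \sgn P\,\sgn Q=\sgn(PQ).
\end{equation}
So the indicator of a $k$-cell is a linear combination of signs of polynomials, with number, degrees and scalar factors bounded in terms of $k$.

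\begin{lem}\label{lem:eval}
Fix $m,k,w_0\ge1$. For each integer $J\ge2$ there is a block of size $O(J^k)$ that maps $(w,e)\in[-w_0,w_0]\times\{0,\dots,J-1\}^m$ to the vector $(e^\beta,we^\beta)_{|\beta|\le k}$. If $f$ is a sum of $N$ signed polynomials of degree $k$, a second block of size $O(N)$ maps this vector to $wf(e)$. The composition of the two blocks vanishes at $(0,e)$ for every $e\in\RR^m$.
\end{lem}

\begin{proof}
Let $\Gamma(v,p)=\sigma(v+\Lambda p)-\sigma(\Lambda p)$ with $\Lambda$ large. Then $\Gamma(v,p)=v1_{\{p>0\}}$ if $\Lambda|p|>|v|$, and $\Gamma(0,p)=0$ for all $p$.

A monomial $e^\beta$ involves at most $k$ entries of $e$. Read them as the base-$J$ digits of an integer $\iota\in[0,J^k)$, which is linear in $e$. Then $e^\beta=\pi(\iota)$ for some table $\pi$, and with $\pi(-1)=0$,
\[
we^\beta=\sum_{j=0}^{J^k-1}\bigl(\pi(j)-\pi(j-1)\bigr)\,\Gamma\bigl(w,\iota-j+\tfrac12\bigr).
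\]
Replacing $w$ by $1$ gives $e^\beta$. This is the first block.

For a term $R\sgn P$ of $f$, choose $\tau>0$ below all nonzero values of $|P|$ on $\{0,\dots,J-1\}^m$. On this set
\[
wR\sgn P=\Gamma(wR,P-\tau)-\Gamma(wR,-P-\tau).
\]
Here $P$ is linear in the $e^\beta$ and $wR$ is linear in the $we^\beta$, which gives the second block. If $w=0$, the outputs that represent $we^\beta$ vanish for all real $e$, and so does the final output.
\end{proof}

\subsection{Interpolation}

The next lemma turns lattice values into a continuous function. The number of blocks it uses does not depend on the dimension $D$.

\begin{lem}\label{lem:interp}
There are piecewise linear functions $\varphi_n$ on $\RR^D$, $n\in\ZZ^D$, uniformly bounded and uniformly Lipschitz, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\varphi_n(\tau)=0$ if $|\tau-n|_\infty\ge1$. Moreover $\sum_n\varphi_n=1$ and $\sum_nn\varphi_n(\tau)=\tau$.
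\item Fix $\gamma>0$ and $\nu\in\{0,1,2,3\}^D$, and let $J\ge M^\gamma$. On $[0,M^2-1]^D$, the function $w_\nu=\sum_{n\equiv\nu\ (\mathrm{mod}\ 4)}\varphi_n$ is computed by three blocks of size $O(M)$ with bounded input and output dimensions. The second block also outputs a vector $e$. Wherever $\varphi_n\ne0$ with $n\equiv\nu$, the entries of $e$ lie in $\{0,\dots,J-1\}$ and $n$ is a fixed affine function of $e$.
\end{enumerate}
\end{lem}

\begin{proof}
For $E,S\subset\{1,\dots,D\}$ and $y\in[0,1]^D$ let
\[
p_S(y)=\sigma\Bigl(1-\sum_{j\in S}(1-y_j)\Bigr),\qquad \omega_E=\sum_{S\supset E}(-1)^{|S\setminus E|}p_S .
\]
M\"obius inversion gives $\sum_E\omega_E=p_\emptyset=1$ and $\sum_{E\ni j}\omega_E=p_{\{j\}}=y_j$. If $y_j=0$ for some $j\in E$, all terms of $\omega_E$ vanish. If $y_j=1$ for some $j\notin E$, they cancel in pairs.

Let $E(n)=\{j\mid n_j\text{ odd}\}$ and $\varphi_n(\tau)=\omega_{E(n)}(y)$, where
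\begin{equation}\label{eq:fold}
y_j=\begin{cases}\min(1,|\tau_j-n_j|)&n_j\text{ even},\\ 1-\min(1,|\tau_j-n_j|)&n_j\text{ odd}.\end{cases}
\end{equation}
The support property follows. On a unit lattice cube, \eqref{eq:fold} gives $y_j=\dist(\tau_j,2\ZZ)$ for all its vertices $n$. This map $\tau\mapsto y$ is an affine bijection onto $[0,1]^D$ that sends $n$ to the indicator vector of $E(n)$. So the two identities for $\omega_E$ give (a).

For (b), $w_\nu$ is obtained by replacing $|\tau_j-n_j|$ in \eqref{eq:fold} with
\[
\dist(\tau_j,\nu_j+4\ZZ)=\dist\bigl(\dist(\tau_j,\nu_j+4M\ZZ),4\ZZ\bigr).
\]
Both maps on the right have $O(M)$ pieces on the relevant ranges. So two blocks give $y$, and a third gives $w_\nu$. Next write $n_j=\nu_j+4(Mp+q)$ with $0\le p,q<M$. If $|\tau_j-n_j|\le1$, then
\[
\tau_j-\nu_j\in[4Mp-1,\,4M(p+1)-3],\qquad \tau_j-\nu_j-4Mp\in[4q-1,\,4q+1].
\]
Each of these two families of intervals is disjoint. Hence the first block can output $p$ and its base-$J$ digits, and the second can output the digits of $q$. These digits, for all $j$, form $e$.
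\end{proof}

\section{Upper and lower bounds on LRNR coefficient counts}

\subsection{The coefficient count}

Throughout, $\Omega\subset\RR^d$ is a bounded domain.

\begin{defi}[Coefficient count, after {\cite[Def.~3.1]{CLPRW}}]
For $\cM\subset H^1(\Omega)$, let $\cC(\cM;\alpha)$ be the least value of $\Norm{\br}{1}$, over all depths and ranks $\br$, such that
\[
\inf_h\ \sup_{f\in\cM}\ \inf_{\bs}\Norm{f-h(\cdot\,;\bs)}{H^1(\Omega)}=O(M^{-\alpha})\qquad(M\to\infty).
\]
Here $h$ ranges over the LRNRs of rank $\br$ and width $M$. The count is $\infty$ if there is no such $\br$. Restricting $h$ to rank-one LRNRs defines $\cC_1(\cM;\alpha)\ge\cC(\cM;\alpha)$.
\end{defi}

\subsection{The $d$-dimensional wave equation in a variable medium}

Consider on $\RR^d\times\RR$ the problem
\begin{equation}\label{eq:wave}
\left\{\begin{aligned}
&\partial_{tt}u-\sum_{i,j=1}^da_{ij}\partial_i\partial_ju+\sum_{j=1}^da_j\partial_ju+a_0\partial_tu+Vu=0,\\
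&u(\cdot,0)=u_0,\qquad \partial_tu(\cdot,0)=v_0 .
\end{aligned}\right.
\end{equation}
The coefficients are real smooth functions of $(x,t)$, bounded together with all derivatives. The matrix $(a_{ij})$ is symmetric with eigenvalues in $[c_0^2,c^2]$, where $c_0>0$. By finite propagation speed, $u$ on $\Omega\times[0,T]$ is determined by the data on $\hOmega=\Omega+B(0,cT)$. We set $\cM=\{u(\cdot,t)|_\Omega\mid t\in[0,T]\}$ and
\[
\Norm{f}{E}=\sup_{0\le t\le T}\Bigl(\Norm{f(\cdot,t)}{H^1(\Omega)}+\Norm{\partial_tf(\cdot,t)}{L^2(\Omega)}\Bigr).
\]
Time derivatives of networks are understood as one-sided.

Let $\sigma^1=\sigma$ and $\sigma^0=1_{(0,\infty)}$. For $j=0,1$, the Barron space $\cB_j$ (cf.\ \cite{EMW,SX}) consists of the functions on $\hOmega$ with finite norm
\[
\Norm{f}{\cB_j}=\inf\Bigl\{\int(|w|_1+|b|)^j\,d|\mu|\ \Bigm|\ f(x)=\int\sigma^j(w\cdot x+b)\,d\mu(w,b)\Bigr\}.
\]

\subsubsection{Motivation}

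Write $z=(x,t)$, and let $g(z,\theta)$ be the wave issued from a single neuron with parameter $\theta$. Sampling the data gives $u\approx\sum_im_ig(\cdot,\theta_i)$ with $O(M)$ terms. At constant speed each term costs two neurons. In a variable medium its singularities may be very complicated. Nevertheless, Appendix~\ref{sec:planar} shows that on a fine lattice a mollified $g$ is close to a sum of $M^\epsilon$ signed polynomials in $(z,\theta)$. Evaluating all terms then costs $M^{1+\epsilon}$, which gives every exponent below $\alpha_*$.

To remove the factor $M^\epsilon$, we group the $\theta_i$ into boxes. For a given $z$, the sum of signed polynomials is a single polynomial in $\theta$ on most boxes, and those contributions can be added up in advance. The remaining boxes are few, although they change with $z$. The network identifies them and passes their parameters to a small pool of subnetworks that evaluate $g$. This fails if a few boxes contain most of the $\theta_i$. Concentrated data, however, can be sampled with fewer points, and those points are treated directly.

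\subsubsection{The coefficient count in a variable medium}

\begin{thm}[Wave equation with variable coefficients]\label{thm:wave}
Let $u$ solve \eqref{eq:wave} with $u_0\in\cB_1$ and $v_0\in\cB_0$.
\begin{enumerate}[label=(\alph*)]
\item For every $M\ge M_0$ there is a LRNR $h$ of depth $14$ and width $M$, with $16$ coefficients, such that $u_M(x,t)=h(x;\bs(t))$ satisfies
\[
\Norm{u_M-u}{E}\le CM^{-\frac12-\frac1{2d}}\bigl(\Norm{u_0}{\cB_1}+\Norm{v_0}{\cB_0}\bigr).
\]
Consequently $\cC(\cM;\alpha_*)\le16$.
\item Let $0<\alpha<\alpha_*$. The same estimate with $M^{-\alpha}$ holds for a rank-one LRNR of depth $6$ with at most $n(d,\alpha)$ coefficients, a number that depends only on $d$ and $\alpha$. Consequently $\cC_1(\cM;\alpha)\le n(d,\alpha)$.
\end{enumerate}
In both cases one entry of $\bs(t)$ equals $t$ and the others equal $1$. The constants $C$ and $M_0$ depend on the equation, $\Omega$, $T$ and $\alpha$, but not on the data.
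\end{thm}

\begin{proof}
Let $D=d+1$ and $I=[-\frac12,\frac12]$. After a dilation of $(x,t)$, the closure of $\hOmega\times[0,T]$ lies in the interior of $I^D$. Fix a smooth $\zeta$, supported in the interior of $I^d$, that equals $1$ on $\hOmega$. Let $M$ be large and put
\[
\rho=M^{-2},\qquad H=\lfloor M^{1/(3D^2)}\rfloor .
\]
It suffices to reach width $O(M)$ in (a), and width $O(M^{1+\epsilon})$ for each $\epsilon>0$ in (b), with error $O(M^{-\alpha_*})$. Note that $M^{-1}\le M^{-\alpha_*}$.

\smallskip
\emph{Step 1: Planar initial data.}
By homogeneity we may represent the data using only neurons with $|w|_\infty=1$ and $|b|\le d$. Indeed, any neuron that cannot be so normalized is affine on $I^d$ (constant for $\sigma^0$), and such functions are combinations of finitely many fixed normalized neurons. Split the measures by sign and by the $2d$ faces of $\{|w|_\infty=1\}$, and parametrize each face times $[-d,d]$ affinely by $\theta\in I^d$. This gives $8d$ pieces, whose networks can be run in parallel and added. So we may assume that
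\[
u(z)=\int_{I^d}g(z,\theta)\,d\mu(\theta)
\]
for a probability measure $\mu$. Here $g(\cdot,\theta)$ solves \eqref{eq:wave} with data
\[
U(\theta)=(\zeta\,\sigma^1\circ\lambda_\theta,\,0)\quad\text{or}\quad U(\theta)=(0,\,\zeta\,\sigma^0\circ\lambda_\theta),\qquad \lambda_\theta(x)=w(\theta)\cdot x+b(\theta).
\]
The signs of $\lambda_\theta$ and $\lambda_{\theta'}$ differ on a subset of $I^d$ of measure $O(|\theta-\theta'|)$. Hence
\begin{equation}\label{eq:holder}
\Norm{U(\theta)-U(\theta')}{H^1\times L^2}^2\lesssim|\theta-\theta'| .
\end{equation}

Define $g_\rho$ in the same way, with $\sigma^j$ replaced by its convolution with a standard mollifier of radius $\rho$. This changes the data by $O(\rho^{1/2})$ in $H^1\times L^2$. The new data have norm $O(\rho^{3/2-i})$ in $H^i\times H^{i-1}$ for $i\ge2$. The standard energy estimates give, uniformly in $\theta$,
\begin{equation}\label{eq:energy}
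\Norm{g-g_\rho}{E}\lesssim\rho^{1/2},\qquad \sup_{|t|\le1}\Norm{\nabla_z^ig_\rho(\cdot,t,\theta)}{L^2(\RR^d)}\lesssim\rho^{3/2-i}\quad(i\ge2).
\end{equation}

Given $\epsilon>0$, Prop.~\ref{prop:planar} supplies a degree $k=k(d,\epsilon)$, a function
\[
G=\sum_{j\le M^\epsilon}R_j\sgn P_j
\]
of $(z,\theta)$ with $\deg R_j,\deg P_j\le k$, and lattices $Z\subset I^D$ and $\Theta\subset I^d$ of spacing $\rho$ with $M^2$ points per side, such that
\begin{equation}\label{eq:G}
|g_\rho-G|\le M^{-3}\quad\text{on }Z\times\Theta .
\end{equation}

\smallskip
\emph{Step 2: Sampling.}
Suppose a subset of $I^d$ is partitioned into cubes $Q$ of diameter $O(\delta)$, and let $N\ge1$. In each cube of positive mass, draw $N_Q=\lceil N\mu(Q)\rceil$ independent points from $\mu|_Q/\mu(Q)$ and give each the weight $\mu(Q)/N_Q$. By \eqref{eq:holder}, this quadrature for the integral of $U$ over the subset has mean square error
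\begin{equation}\label{eq:maurey}
\lesssim\sum_Q\mu(Q)^2\delta/N_Q\le\delta/N
\end{equation}
in the Hilbert space $H^1\times L^2$.

Partition $I^d$ into $H^d$ congruent \emph{boxes}. Call a box \emph{heavy} if its mass exceeds $H^{1/2-d}$. On the other boxes take $\delta=M^{-1/d}$ and $N=M$, and call the resulting points \emph{regular}. Each box contains at most
\[
N_{\mathrm{box}}=O(MH^{1/2-d})
\]
regular points, and there are $O(M)$ in total.

The heavy boxes have total volume at most $H^{-1/2}$. On them take $\delta=M^{-1/d}/\kappa$ and $N=M/\kappa$, where $\kappa=H^{1/(2D)}$. The number of cubes is $O(H^{-1/2}M\kappa^d)=O(M/\kappa)$. So this produces $O(MH^{-1/(2D)})$ points, which we call \emph{exceptional}.

In both cases $\delta/N=M^{-2\alpha_*}$. Fix samples that satisfy the bound \eqref{eq:maurey}. Move each point by $O(\rho)$ to a point of $\Theta$ in the same box, and round each weight down to a multiple of $\rho$. This changes the data by $O(\rho^{1/2}+M\rho)=O(M^{-1})$. By the energy estimate, the resulting points $\theta_i$ and weights $m_i\ge0$ satisfy
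\begin{equation}\label{eq:sample}
\Bigl\|u-\sum_im_ig(\cdot,\theta_i)\Bigr\|_E\lesssim M^{-\alpha_*},\qquad\sum_im_i\le1 .
\end{equation}

\smallskip
\emph{Step 3: The approximation.}
Write $Z=z_*+\rho\{0,\dots,M^2-1\}^D$ and $\tau=(z-z_*)/\rho$. Near $\overline\Omega\times[0,T]$ define
\[
\cI f(z)=\sum_nf(z_*+\rho n)\varphi_n(\tau),\qquad F=\sum_im_iG(\cdot,\theta_i),\qquad u_M=\cI F .
\]
By Lemma~\ref{lem:interp}(a), $\Norm{\cI f}{E}\lesssim\rho^{-1}\max_Z|f|$ and $\cI$ reproduces affine functions. So for smooth $f$, the value and the one-sided first derivatives of $\cI f-f$ at $z$ are bounded by a constant times
\[
\rho\sup_{|v|_\infty\le\rho}|\nabla^2f(z+v)|\lesssim\sum_{i=0}^D\rho^{1+i-D}\int_{|v|_\infty\le\rho}|\nabla^{2+i}f(z+v)|\,dv .
\]
The last step is the embedding $W^{D,1}\subset L^\infty$ on a cube. Minkowski's inequality and \eqref{eq:energy} give $\Norm{\cI g_\rho-g_\rho}{E}\lesssim\rho^{1/2}$. Combining this with \eqref{eq:energy}, \eqref{eq:G} and \eqref{eq:sample},
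\[
\Norm{u-u_M}{E}\lesssim M^{-\alpha_*}+\rho^{1/2}+\rho^{-1}M^{-3}\lesssim M^{-\alpha_*}.
\]

It remains to realize $u_M$ exactly. We treat the $4^D$ classes $\nu$ of Lemma~\ref{lem:interp}(b) in parallel. For one class, the network must return $0$ where $w_\nu=0$. Elsewhere it must return $w_\nu F(z')$, where the lattice point $z'=z_*+\rho n$ is an affine function of the digit vector $e$. All signed polynomials below have degree at most some $\bar k=\bar k(d,\epsilon)$, which does not depend on the base $J$. We take $J=\lfloor M^{\epsilon/\bar k}\rfloor$. Then integers up to $M^2$ have boundedly many digits, and the first block of Lemma~\ref{lem:eval} has size $O(M^\epsilon)$.

The function $F(z')$ is a sum of $O(M^{1+\epsilon})$ signed polynomials in $e$. So the three blocks of Lemma~\ref{lem:interp}, followed by the two of Lemma~\ref{lem:eval}, compute $u_M$. They have size $O(M^{1+\epsilon})$, and their input and output dimensions are bounded in terms of $d$ and $\epsilon$. Lemma~\ref{lem:blocks}(b) with $\epsilon=\alpha_*/\alpha-1$ proves (b).

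\smallskip
\emph{Step 4: Crossed boxes.}
For (a), fix $\epsilon=1/(25D^3)$, so that $M^\epsilon\le H^{1/(8D)}$. We use three facts, in which all bounds depend only on degrees and dimensions.
\begin{enumerate}[label=(\roman*)]
\item The $\delta$-neighborhood of the zero set of a nonzero polynomial meets $I^d$ in volume $O(\delta)$ \cite{Won}.
\item The image of a $k$-cell under a coordinate projection is a $k'$-cell with $k'$ bounded (Tarski--Seidenberg; see \cite{BPR}).
\item Given $N$ polynomials on $\RR^D$, there is a partition of $\RR^D$ into $O(N^{2D})$ $k'$-cells, with $k'$ bounded, on each of which all $N$ signs are constant \cite{CEGS}.
\end{enumerate}

Call a box $X$ \emph{crossed} at $z$ if some $\sgn P_j(z,\cdot)$ is not constant on $\overline X$. Then $P_j(z,\cdot)$ is a nonzero polynomial with a zero in $\overline X$. By (i), at most $O(M^\epsilon H^{d-1})=O(H^{d-7/8})$ boxes are crossed at any $z$.

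For each $j$, each box $X$ and each $s\in\{-1,0,1\}$, the set
\[
\{z\mid \sgn P_j(z,\theta)=s\text{ for all }\theta\in\overline X\}
\]
is a cell of bounded complexity by (ii). These sets involve $O(M^\epsilon H^d)=O(H^D)$ polynomials. Applying (iii), we partition $\RR^D$ into $O(H^{2D^2})$ cells, called \emph{strata}. On each stratum the collection of crossed boxes is constant, and so are all the signs on the uncrossed boxes.

Let $F_0(z)$ be the part of the sum $F(z)$ that comes from the exceptional points and from the regular points in boxes not crossed at $z$. The former contribute $O(M^{1+\epsilon}H^{-1/(2D)})=O(M)$ signed polynomials. The latter add up to a single polynomial of degree at most $k$ on each stratum. By \eqref{eq:sgn}, $F_0$ is a sum of $O(M)$ signed polynomials of bounded degree.

\smallskip
\emph{Step 5: Routing.}
Assign the boxes independently and uniformly at random to $S=\lceil H^{d-3/4}\rceil$ groups, and let $K=25D^2$. For a given stratum and group, the probability that the group contains $K$ or more crossed boxes is $O((H^{d-7/8}/S)^K)=O(H^{-K/8})$. There are $O(H^{3D^2})$ pairs of a stratum and a group, and $K/8>3D^2$. So we can fix an assignment for which every group contains at most $K$ crossed boxes at every $z$.

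Order the boxes in each group and the regular points in each box. A \emph{slot} is a triple $\iota=(s,p,q)$ with $s\le S$, $p\le K$ and $q\le N_{\mathrm{box}}$. Let $(m_\iota(z),\theta_\iota(z))$ be the weight and position of the $q$-th regular point in the $p$-th crossed box of group $s$. If there is no such point, take weight $0$ and the point of $\Theta$ with lattice index $0$. Then
\begin{equation}\label{eq:route}
F(z)=F_0(z)+\sum_\iota m_\iota(z)\,G(z,\theta_\iota(z)),
\end{equation}
and the number of slots is $SKN_{\mathrm{box}}=O(MH^{-1/4})$.

Let $\chi_{X,p}(z)$ equal $1$ if $X$ is the $p$-th crossed box of its group, and $0$ otherwise. These $KH^d$ functions are constant on strata. Together they consist of $O(H^{d+2D^2})=O(M)$ signed polynomials of bounded degree.

Let $e_{X,q}$ list the base-$J$ digits of $m_i/\rho$ and of the lattice index of $\theta_i$, for the $q$-th regular point $\theta_i$ in $X$. Set $e_{X,q}=0$ if there is no such point. The digits belonging to the slot $(s,p,q)$ are then
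\begin{equation}\label{eq:load}
\sum_{X\text{ in group }s}\chi_{X,p}(z)\,e_{X,q}.
\end{equation}
Each regular point occurs in $K$ of these sums. So, over all slots, \eqref{eq:load} is a linear map of the $\chi_{X,p}$ with $O(M)$ nonzero entries.

\smallskip
\emph{Step 6: The network.}
For each class $\nu$ we use the following seven blocks.
\begin{itemize}
\item Blocks 1--3 compute $e$ and $w_\nu$ by Lemma~\ref{lem:interp}. Since $e$ is available after block 2, block 3 can also compute its monomials by Lemma~\ref{lem:eval}.
\item Block 4 computes all $\chi_{X,p}(z')$ from these monomials, by Lemma~\ref{lem:eval} with $w=1$.
\item Block 5 computes \eqref{eq:load} at $z'$ for all slots.
\item Blocks 6 and 7 apply Lemma~\ref{lem:eval} with $w=w_\nu$, once to $F_0(z')$ and once for each slot, and add the results. For a slot, $m_\iota G(z',\theta_\iota)$ is a sum of at most $M^\epsilon$ signed polynomials of degree $k+1$ in $e$ and the digits \eqref{eq:load}.
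\end{itemize}
The slots together cost $O(M^{1+\epsilon}H^{-1/4})=O(M)$, so every block has size $O(M)$. Where $w_\nu\ne0$, all values are exact and the output is $w_\nu F(z')$ by \eqref{eq:route}. Where $w_\nu=0$, the output is $0$ by the last assertion of Lemma~\ref{lem:eval}, whatever the other inputs of block 6 are. Summing over $\nu$ in block 7 gives $u_M$. Lemma~\ref{lem:blocks}(a) with $p=7$ proves (a).
\end{proof}

The sparse matrices of \cite{RW} have at most one nonzero entry in each row, or at most one in each column. If this is imposed on all sparse matrices, part (a) holds with $30$ in place of $16$. To see this, split each layer in two. The first copies an input once for every nonzero weight (with both signs for the input $x$), and the second forms the weighted sums.

\subsection{Optimality of the rate}

\begin{thm}[Lower bound on the rate]\label{thm:rate}
There is a residual subset of the Banach space $\cB_1$ such that, for every $u_0$ in it and every $v_0\in\cB_0$, the solution of \eqref{eq:wave} has $\cC(\cM;\alpha)=\infty$ for all $\alpha>\alpha_*$.
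\end{thm}

\begin{proof}
Let $\cN(L,N)$ be the set of ReLU networks of depth $L$ with at most $N$ nonzero parameters, of any size. For fixed $\br$, each member of a LRNR of depth $L$ and width $M$ lies in $\cN(2L,O(M))$, since the rank-one terms can be factored through an extra layer. So if $\cC(\cM;\alpha)<\infty$, then $u_0$ lies in one of the closed sets
\[
A_{L,\alpha,C}=\bigl\{f\in\cB_1\bigm|\dist_{H^1(\Omega)}(f,\cN(L,N))\le CN^{-\alpha}\text{ for all }N\bigr\}.
\]
Countably many triples with $\alpha>\alpha_*$ suffice. It is therefore enough to show that each such set has empty interior. Suppose one contains a ball. Taking differences and rescaling, we find that the whole unit ball of $\cB_1$ is within $O(N^{-\alpha})$ of $\cN(L,2N)$.

Place $n\asymp\delta^{-d}$ disjoint cubes $x_j+\delta(0,1)^d$ in $\Omega$. Fix $\psi\in C_c^\infty((0,\frac12)^d)$ equal to $1$ on a cube $Y$. For $\varepsilon\in\{\pm1\}^n$ let
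\[
f_\varepsilon=\delta^{(d+3)/2}\sum_j\varepsilon_j\psi\bigl((\cdot-x_j)/\delta\bigr).
\]
By scaling and interpolation, the $f_\varepsilon$ are uniformly bounded in $H^{(d+3)/2}(\RR^d)$. This space embeds in $\cB_1$ \cite[Thm.~1]{MSX}. Take $N=\lceil n/\log^3n\rceil$. Since $\alpha>\alpha_*$, there are $h_\varepsilon\in\cN(L,2N)$ with $\Norm{h_\varepsilon-f_\varepsilon}{H^1(\Omega)}=o(\delta^{(d+1)/2})$, uniformly in $\varepsilon$.

Let $\Delta_\delta f(x)=f(x)-f(x+\delta e_1/2)$, where $e_1$ is the first coordinate vector. For $y\in Y$ we have $\Delta_\delta f_\varepsilon(x_j+\delta y)=\varepsilon_j\delta^{(d+3)/2}$. Also
\[
\delta^d\sum_j\int_Y|\Delta_\delta(h_\varepsilon-f_\varepsilon)(x_j+\delta y)|^2\,dy\le\delta^2\Norm{h_\varepsilon-f_\varepsilon}{H^1(\Omega)}^2=o(\delta^{d+3}).
\]
Averaging over $\varepsilon$ gives one $y$ with the following property. For at least half of all $\varepsilon$, the sign of $\Delta_\delta h_\varepsilon(x_j+\delta y)$ equals $\varepsilon_j$ for all but $n/4$ indices $j$. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ elements. So the networks $\Delta_\delta h_\varepsilon\in\cN(L,O(N))$ produce at least $e^{n/8}/2$ patterns of positivity on $n$ fixed points.

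On the other hand, these networks have $N^{O(N)}$ possible architectures, each of VC dimension $O(N\log N)$ at fixed depth \cite{BHLM}. By Sauer's lemma they produce at most $\exp(O(N\log N\log n))=e^{o(n)}$ patterns, a contradiction.
\end{proof}

\subsection{Lower bounds for rank-one LRNRs}

\begin{thm}[Lower bounds on the count]\label{thm:count}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose that for some $f\in\cM$ the functions $\partial_1f,\dots,\partial_df$ are linearly independent and $x\cdot\nabla f-f$ is not constant. Then $\cC_1(\cM;\alpha)\ge d+2$ for all $\alpha>0$.
\item Let $d\ge3$. There are equations \eqref{eq:wave} with coefficients arbitrarily close in $C^\infty$ to those of $\partial_{tt}-\Delta$, and data in $\cB_1\times\cB_0$, for which $\cC_1(\cM;\alpha)\ge d+4$ for all $\alpha>\frac12$. No LRNRs of depth two attain such a rate.
\end{enumerate}
\end{thm}

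\begin{proof}
(a) Both conditions are open in $H^1(\Omega)$, so they hold for every network $h$ close to $f$. The gradient of $h$ lies in the row space of $W^1$, so $r^1_1\ge d$. Since $h$ is not constant, $r_1^\ell\ge1$ for all $\ell$. If no hidden layer had a bias, $h$ would be positively homogeneous up to an additive constant, and $x\cdot\nabla h-h$ would be constant. So there is a hidden layer with a bias, and $\Norm{\br}{1}\ge d+2$.

(b) Choose a ball $B(p,r)\subset\Omega$ with $2r\le T$, and write $x=(x_1,x')$. Let $\psi\in C_c^\infty(B(p,r))$ equal $|x'-p'|^2$ near $p$. For small $\kappa>0$, the map $x\mapsto x+\kappa\psi(x)e_1$ is a diffeomorphism. The pullback of $\partial_{tt}-\Delta$ under it has the form \eqref{eq:wave}, with the solution
\[
u(x,t)=\sigma\bigl(x_1+\kappa\psi(x)-p_1+2r-t\bigr)+x_2 .
\]
If $\kappa|\psi|<r$, its data are $u_0=\sigma(x_1-p_1+2r)+\kappa\psi+x_2\in\cB_1$ and $v_0=-\sigma^0(x_1-p_1+2r)\in\cB_0$.

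Near $p$, the snapshot $f=u(\cdot,2r)$ has a kink along the paraboloid $x_1=\gamma(x'):=p_1-\kappa|x'-p'|^2$. On one side $\nabla f=e_2$. On the other,
\[
\nabla f=e_1+e_2+2\kappa(0,x'-p'),\qquad x\cdot\nabla f-f=p_1+\kappa(|x'|^2-|p'|^2).
\]
So $f$ satisfies the hypotheses of (a).

Let $h$ be a network of width $M$ whose second weight matrix has rank at most one. This includes all networks of depth two. The first layer defines at most $M$ hyperplanes. On each component of their complement, $h$ is a function of one affine function, so $\nabla h$ stays in a fixed line through the origin.

For $x'$ in a small ball $B'$ about $p'$, consider the segment $\{(\gamma(x')+s,x')\mid|s|\le\delta\}$. A hyperplane parallel to $e_1$ meets these segments only for a null set of $x'$. Any other hyperplane meets them for $x'$ in a shell $\bigl||x'-q|^2-\lambda\bigr|\le\delta/\kappa$. Since $d\ge3$, a sphere of radius $R$ in $\RR^{d-1}$ has area $O(\min(R^{d-2},1))=O(R)$ inside $B'$. By the coarea formula, the shell meets $B'$ in measure $O(\delta)$, uniformly in $q$ and $\lambda$.

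Take $\delta$ to be a small multiple of $1/M$. Then for half of the $x'\in B'$ the segment meets no hyperplane. No line through the origin is close to both $e_2$ and $e_1+e_2$, so $|\nabla h-\nabla f|\gtrsim1$ on half of almost every such segment. Thus $\Norm{h-f}{H^1(\Omega)}\gtrsim M^{-1/2}$.

A rate $\alpha>\frac12$ therefore requires $L\ge3$, and for a rank-one LRNR also $r_1^2\ge2$. The proof of (a) gives $r_1^1\ge d$, $r_1^3\ge1$ and one bias. Hence $\Norm{\br}{1}\ge d+4$.
\end{proof}

\section{Conclusion}

Waves with Barron data in any smooth medium have LRNRs with sixteen coefficients, linear coefficient dynamics and the optimal exponent $\alpha_*$. This is an existence result. The constants depend on the dimension and the medium, the weights may be large, and we make no claim about training. Two questions remain for rank-one LRNRs. We do not know whether they attain the endpoint $\alpha_*$ in every smooth medium, or whether their count at constant speed is $d+2$ or $d+3$.

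\appendix

\section{Planar waves in a variable medium}\label{sec:planar}

We keep the notation of Step 1 in the proof of Thm.~\ref{thm:wave}. In particular $\rho=M^{-2}$.

\begin{prop}\label{prop:planar}
For every $\epsilon>0$ there is $k=k(d,\epsilon)$ with the following property. For all sufficiently large $M$, there are a sum $G$ of at most $M^\epsilon$ signed polynomials of degree $k$, and a translate $Z\times\Theta\subset I^{2d+1}$ of $\rho\{0,\dots,M^2-1\}^{2d+1}$, such that $|g_\rho-G|\le M^{-3}$ on $Z\times\Theta$. The medium affects how large $M$ must be, but not $k$.
\end{prop}

A \emph{$k$-term} is a function $R1_S$, where $S$ is a $k$-cell and $R$ is a polynomial of degree at most $k$ with coefficients bounded by $M^k$. A map is \emph{of type $(k,N)$} if its domain is partitioned into at most $N$ $k$-cells, on each of which its components are such polynomials. Compositions, products and pairs of maps of types $(k,N)$ and $(k,N')$ have type $(k',NN')$, where $k'$ depends only on $k$ and the dimensions.

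We repeatedly use \emph{Taylor approximation}. Let $A,\epsilon'>0$, and let a smooth function with bounded derivatives be given on a cube in $\RR^m$ of side $O(M^{\epsilon'})$. Its Taylor polynomials on subcubes of side at most $M^{-\epsilon'}$ form a map of type $(k,O(M^{2m\epsilon'}))$ with uniform error at most $M^{-A}$, for large $M$. Here $k$ depends only on $m$, $A$ and $\epsilon'$.

\vskip6pt
\noindent\emph{Roots and integrals.}
The first lemma uses the standard device of rescaling and splitting a polynomial; see \cite{AKLM}.

\begin{lem}\label{lem:roots}
Given $n,A,\epsilon$, there is $k$ such that for all large $M$ there is a map $\Phi:\CC^n\to\CC^n$ of type $(k,M^\epsilon)$, in the real and imaginary parts, with the following property. If $|c|_\infty\le M^A$, then $\Phi(c)$ is within $M^{-A}$ of some ordering of the roots of $\eta^n+c_1\eta^{n-1}+\dots+c_n$.
\end{lem}

\begin{proof}
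We use induction on $n$, for all $A$ and $\epsilon$ at once. The case $n=1$ is trivial. Shifting $\eta$ by $c_1/n$ acts polynomially on coefficients and roots. So, after increasing $A$, we may assume $c_1=0$.

Let $[c]=\max_j|c_j|^{1/j}$. All roots have modulus at most $2[c]$, so we take $\Phi=0$ where $[c]\le M^{-A-1}$. The rest is covered by $O(\log M)$ shells $2^{l-1}<[c]\le2^l$ with $|l|=O(A\log M)$, and these are cells of bounded complexity. The substitution $c_j\mapsto2^{-lj}c_j$ divides the roots by $2^l$ and maps the shell into the compact set
\[
\Sigma=\{c\mid c_1=0,\ \tfrac12\le[c]\le1\}.
\]
All scale factors are bounded by fixed powers of $M$. So it suffices to treat $\Sigma$, with a larger $A$ and a smaller $\epsilon$.

A polynomial in $\Sigma$ has at least two distinct roots. It is therefore a product of two coprime monic polynomials of lower degree. The Jacobian of the multiplication map is their resultant up to sign, so the factorization extends holomorphically to a neighborhood. Finitely many such neighborhoods cover $\Sigma$. Taylor approximation on the small cubes that meet $\Sigma$ gives a map of type $(k_1,M^{\epsilon/3})$ which returns the coefficients of the two factors with error $M^{-n(A+1)}$.

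The roots of monic polynomials of degree at most $n$ with bounded coefficients are H\"older continuous with exponent $1/n$, up to ordering \cite[App.~A]{Ost}. So the roots of the approximate factors are within $O(M^{-A-1})$ of the true ones. We finish by composing with the maps that the induction hypothesis gives for the two factors, with parameters $A+1$ and $\epsilon/3$.
\end{proof}

\begin{lem}\label{lem:int}
Given $m,k,A,\epsilon$, there is $k'$ such that the following holds for all large $M$. For every $k$-term $f$ on $I^{m+1}$, the function $y\mapsto\int_If(y,\eta)\,d\eta$ is within $M^{-A}$ in $L^1(I^m)$ of a sum of at most $M^\epsilon$ $k'$-terms.
\end{lem}

\begin{proof}
By \eqref{eq:sgn}, and after adjusting $k$, $A$ and $\epsilon$, we may take $f=R\sgn P$. Here $R$ and $P$ have degree at most $k$, the coefficients of $R$ are bounded by $M^k$, and the largest coefficient of $P$ has modulus $1$. The multivariate Remez inequality \cite{BG} gives $|\{|P|\le\delta\}\cap I^{m+1}|\lesssim\delta^{1/k}$. Take $\delta=M^{-k(A+k+1)}$. Outside this sublevel set, $P$ has the same sign as
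\[
\widetilde P(y,\eta)=\eta^{k+1}+P(y,\eta)/\delta .
\]
This polynomial is monic in $\eta$. Its coefficient vector $c(y)$ is polynomial in $y$ and of size $O(1/\delta)$.

Nonreal roots come in conjugate pairs. So if $\lambda_i(y)$ are the roots, then $\sgn\widetilde P=\prod_i\sgn(\eta-\operatorname{Re}\lambda_i(y))$ for all but finitely many $\eta$. Lemma~\ref{lem:roots} gives a map $r(y)=\operatorname{Re}\Phi(c(y))$ of type $(k_1,M^{\epsilon/2})$ that approximates these real parts within $\delta$. Consequently
\[
\Bigl\|f-R\prod_i\sgn(\eta-r_i(y))\Bigr\|_{L^1(I^{m+1})}\lesssim M^k(\delta^{1/k}+\delta)\lesssim M^{-A-1}.
\]
Finally, $(y,r)\mapsto\int_IR(y,\eta)\prod_i\sgn(\eta-r_i)\,d\eta$ is a polynomial on each of the boundedly many cells given by the ordering of the numbers $r_i$ and $\pm\frac12$. Its degree is bounded and its coefficients are $O(M^k)$. Composing it with $y\mapsto(y,r(y))$ completes the proof.
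\end{proof}

\noindent\emph{The propagator.}
Let $\mathcal K(z,y)$ be the Schwartz kernel of the solution operator $u_0\mapsto u$ or $v_0\mapsto u$. For all times, $\mathcal K$ is a Lagrangian distribution of order at most $-\frac14$ associated with the null bicharacteristic relation \cite[Thm.~5.1.2]{Dui}. The global hypotheses of that theorem hold because every null bicharacteristic of \eqref{eq:wave} is a graph over the whole $t$-axis, with speed at most $c$. By the energy estimates, the parametrix constructed there differs from the solution operator by a smooth kernel.

Put $m=2d+1$. The local representation of Lagrangian distributions \cite[Thm.~21.2.16 and Prop.~25.1.5]{Hor} shows that, on $I^D\times I^d$, the kernel $\mathcal K(z,y)\zeta(y)$ is a smooth function plus finitely many oscillatory integrals
\begin{equation}\label{eq:fio}
\int_{\RR^m}e^{i\phi(z,y,\xi)}a(z,y,\xi)\,d\xi .
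\end{equation}
Here $a$ is a symbol in $S^0_{1,0}$ that vanishes for $y$ outside the support of $\zeta$. The phase $\phi$ is real, smooth and homogeneous of degree one in $\xi$ on a conic neighborhood of the support of $a$. On that support $|\nabla_y\phi|\gtrsim|\xi|$, because the initial covector of a null bicharacteristic is nonzero. This representation requires no assumption on caustics.

\begin{proof}[Proof of Prop.~\ref{prop:planar}]
We may assume $\epsilon<1$. Let $A=2m+4$, and let $\varsigma_\rho$ be the mollified $\sigma^1$ or $\sigma^0$, so that
\[
g_\rho(z,\theta)=\int \mathcal K(z,y)\zeta(y)\,\varsigma_\rho(\lambda_\theta(y))\,dy .
\]
We first approximate $g_\rho$ with error $O(M^{-A})$ in $L^1(I^m)$.

Move the low frequencies of \eqref{eq:fio} into the smooth part. After a conic partition of unity and a rotation, $a$ is supported where $\xi=r(1,\eta)$ with $r\ge1$ and $\eta$ in a compact subset of the interior of $I^{m-1}$. Let $\phi_1(z,y,\eta)$ be a smooth function that equals $\phi(z,y,(1,\eta))$ on the support of $a$. Choose $\beta\in C_c^\infty((\frac12,2))$ with $\sum_{l\ge0}\beta(2^{-l}r)=1$ for $r\ge1$. Taking real parts, the contribution of \eqref{eq:fio} to $g_\rho$ is
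\begin{equation}\label{eq:dyadic}
\sum_{l\ge0}2^{lm}\int_{I^d}\int_{I^{m-1}}\Psi_l\bigl(z,y,\eta,2^l\phi_1(z,y,\eta)\bigr)\,\varsigma_\rho(\lambda_\theta(y))\,d\eta\,dy,
\end{equation}
where
\[
\Psi_l(z,y,\eta,s)=\operatorname{Re}\int e^{irs}a\bigl(z,y,2^lr(1,\eta)\bigr)\beta(r)r^{m-1}\,dr .
\]
By the symbol estimates and integration by parts in $r$, every derivative of $\Psi_l$ is $O((1+|s|)^{-j})$ for all $j$, uniformly in $l$.

Since $|\nabla_y\phi_1|\gtrsim1$ on the support, $m+1$ integrations by parts in $y$ bound the $l$-th term of \eqref{eq:dyadic} by $O(2^{lm}(2^l\rho)^{-m-1})$. So the terms with $2^l>M^B$, where $B=A+2m+2$, sum to $O(M^{-A})$. Only $O(\log M)$ terms remain.

Let $\epsilon'>0$ be small and $A'=A+(m+1)B+1$. In each remaining term we make three replacements, each with uniform error $O(M^{-A'})$.
\begin{itemize}
\item Replace $\phi_1$ by its Taylor approximation.
\item Replace $\Psi_l$ by its Taylor approximation where $|s|\le M^{\epsilon'}$, and by $0$ elsewhere.
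\item Write $\varsigma_\rho(s)=\rho^j\varsigma_1(s/\rho)$ with $j\in\{0,1\}$, and replace $\varsigma_1$ by its Taylor approximation on $[-1,1]$. On either side of this interval $\varsigma_1$ is already a polynomial.
\end{itemize}
The $\Psi_l$ are uniformly Lipschitz and $2^l\le M^B$. So the integrand, including the factor $2^{lm}$, changes by $O(M^{(m+1)B-A'})=O(M^{-A-1})$. The new integrand is a function of $(z,\theta,y,\eta)$ of type $(k_0,M^{C_d\epsilon'})$, where $k_0$ depends only on $d$ and $\epsilon'$, and $C_d$ only on $d$. The smooth part of the kernel is handled by Taylor approximation in the same way.

Thus $g_\rho$ is within $O(M^{-A})$ of the integral over $(y,\eta)\in I^{3d}$ of a sum of at most $M^{(C_d+1)\epsilon'}$ $k_0$-terms. Apply Lemma~\ref{lem:int} termwise, once for each of the $3d$ variables, with parameters $A+1$ and $\epsilon'$. Choose $\epsilon'=\epsilon/(C_d+3d+2)$. Then there are never more than $M$ terms, and integration does not increase $L^1$ errors. By \eqref{eq:sgn}, we obtain a sum $G$ of at most $M^\epsilon$ signed polynomials of degree $k(d,\epsilon)$ with $\Norm{g_\rho-G}{L^1(I^m)}\lesssim M^{-A}$.

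Finally, average over the translates $v+\rho\{0,\dots,M^2-1\}^m$ with $v\in[-\frac12,-\frac12+\rho)^m$. The mean of the sum of $|g_\rho-G|$ over a translate is
\[
\rho^{-m}\Norm{g_\rho-G}{L^1(I^m)}\lesssim M^{-4}.
\]
For large $M$, some translate therefore has $|g_\rho-G|\le M^{-3}$ at all its points.
\end{proof}

\end{document}
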